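\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[margin=1.1in]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ep}{\varepsilon}
\newcommand{\smin}{s_{\min}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\argmin}{arg\,min}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}
\newtheorem{eg}[thm]{Example}

\title{The estimation risk of LU-identified structural vector
autoregressive models with dense Gaussian coefficients}
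\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A $k$-dimensional recursive structural vector autoregressive (SVAR) model
with correlated innovations can be identified by LU decomposition, given
$k(k-1)/2$ triangular zero restrictions on its lag coefficients.
Shimokawa and Fujimori (2025) proved root-$T$ asymptotic normality for fixed
$k$ and proposed an extension to growing $k$.
We determine how far such an extension can go when the free coefficients are
independent $N(0,\sigma^2/k)$ variables with a small fixed $\sigma$, the lag
order is fixed, and the innovations are Gaussian with an unknown,
well-conditioned covariance matrix.
If $k\to\infty$, $T/k\to\infty$ and $\log T=o(k)$, the smallest attainable
mean squared error, maximized over the covariance matrix and averaged over the
coefficients, is $(1+o(1))\sigma^2k/\{2\log(T/k)\}$.
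The threshold for consistency in the Frobenius norm is $T=4^{k+o(k)}$, and the
LU estimator attains it.
We obtain a single formula for the risk that also covers exponential sample
sizes and pivots with a nonzero mean.
Finally, for two or more lags, we construct another placement of the same
number of zeros under which $T/k^5\to\infty$ suffices for consistency.
\end{abstract}

\section{Introduction}\label{sec:intro}
Since \cite{Sims1980}, structural vector autoregressive (SVAR) models have
been a standard tool for separating simultaneous effects from lagged ones.
We study the recursive model
\begin{equation}\label{eq:svar}
Y_t=A_0Y_t+\sum_{s=1}^pA_sY_{t-s}+v_t,\qquad Y_t\in\R^k,
\end{equation}
in which $A_0$ is strictly lower triangular.
With $Q=(I-A_0)^{-1}$, its reduced form is
\begin{equation}\label{eq:reduced}
Y_t=\sum_{s=1}^pB_sY_{t-s}+e_t,\qquad B_s=QA_s,\quad e_t=Qv_t.
\end{equation}
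Most schemes for recovering \eqref{eq:svar} from \eqref{eq:reduced}, including
those of \cite{RWZ2010}, take $\Var[v_t]$ to be diagonal.
\cite{SF2025} leave $\Var[v_t]$ unrestricted, and thereby allow
contemporaneous confounding.
They assume instead that $k$ known columns of $A=(A_1,\dots,A_p)$ form a
nonsingular upper-triangular matrix $g(A)$.
The same columns of $B=(B_1,\dots,B_p)$ then have the LU decomposition
$g(B)=Q\,g(A)$, and decomposing the least squares estimator gives
asymptotically normal estimators of $A_0$ and $A$.
Their theory keeps $k$ fixed.
In their Remark 3.9, they propose extending it to high-dimensional regimes
such as $k^2p/T\to\kappa\in(0,1)$.

Identification can fail in finite samples near parameters at which a rank
condition fails \citep{Dufour1997,StaigerStock1997}.
Ill-conditioned causal models have been constructed by
\cite{Schulman2016} and \cite{SLG2019}.
Such examples leave open what happens at typical parameters.
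For bow-free graphs of small degree, \cite{SLG2019,SLG2020} showed that
suitable random parameters give a polynomial condition number with high
probability.
Those results do not apply to \eqref{eq:svar}, where every simultaneous effect
may be confounded.
\cite{Reale2026} study lag exclusions that are learned from the data under
uncorrelated innovations, and report from simulations that this approach
becomes unreliable when the lag matrices are dense.
Logarithmic rates occur in nonparametric instrumental regression
\citep{ChenReiss2011}, where rapid decay of the singular values is an
assumption.

The work closest to our arguments concerns random triangular matrices.
\cite{VT1998} proved that the condition number of an $n\times n$ triangular
Gaussian matrix is $2^{n+o(n)}$.
This is the origin of the constant $4$ below.
\cite{DH2004} found the limiting distribution of the squared singular values,
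whose density behaves like $1/(x\log^2x)$ near zero \citep{Cheliotis2014}.
These results describe the smallest singular value and the bulk of the
spectrum.
The statistical problem involves every scale between the two, and the
triangular matrix is itself unknown and must be estimated from dependent data.

In this article, we compute the optimal risk of the LU scheme for dense
coefficients.
The free coefficients are independent normal variables of variance
$\sigma^2/k$, with $\sigma$ small and fixed.
They have mean zero, except that the pivots, namely the diagonal entries of
$g(A)$, may have a small mean $\delta\ge0$.
The innovations are Gaussian, and their covariance matrix is the least
favorable one in a well-conditioned class.
If $k\to\infty$, $T/k\to\infty$ and $\log T=o(k)$, the optimal squared
Frobenius risk for $(A_0,A)$ is
\begin{equation}\label{eq:intro}
\frac{\sigma^2k}{2\log(T/k)}
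\left\{\left(1-\frac{\delta^2}{\sigma^2}\log\frac Tk\right)_+^2+o(1)\right\}.
\end{equation}
Estimating $A_0$ by zero has risk about $\sigma^2k/2$.
Thus, for $\delta=0$, a sample of any polynomial size improves on ignoring the
data only by a logarithmic factor, although $B$ is estimated at the parametric
rate.
We also find the risk at exponential sample sizes.
For $\delta=0$ it is asymptotically piecewise linear in $\log T$ and reaches
zero at $T=4^{k+o(k)}$, where the estimator of \cite{SF2025} becomes
consistent.
We are not aware of an earlier risk lower bound for this scheme at typical
coefficients.

Moreover, we show that the exponential cost comes from where the zeros are
placed.
For $p\ge2$ and centered coefficients, we give a pattern with the same number
of zeros in each equation whose risk is at most $Ck(k/T)^{1/4}$.

Section \ref{sec:model} specifies the model and the risk.
Section \ref{sec:main} states the results, and Section \ref{sec:num} evaluates
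the risk formula.
The statistical arguments are given in Section \ref{sec:proofs}, and the
random matrix estimates on which they rest are proved in the Appendix.

\section{SVAR models with dense coefficients}\label{sec:model}
\subsection{Model setup and a motivating example}
We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator
and Frobenius norms, and $\smin$ for the smallest singular value.
We observe $Y_1,\dots,Y_T$ from \eqref{eq:svar}, with $Y_t=0$ for $t\le0$ and
with independent $v_t\sim N(0,\Omega)$.
Stationary samples are discussed in Remark \ref{rem:stationary}.
Put $\Theta=(A_0,A)$, $\Sigma=Q\Omega Q^\top$ and
$X_{t-1}=(Y_{t-1}^\top,\dots,Y_{t-p}^\top)^\top$.
The least squares estimator of $B$ is
\[
\hat B=\Bigl(\sum_{t=1}^TY_tX_{t-1}^\top\Bigr)S^{-1},\qquad
S=\sum_{t=1}^TX_{t-1}X_{t-1}^\top .
\]

A \emph{pattern} is a family of known sets $Z_i\subset\{1,\dots,kp\}$ with
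$|Z_i|=i-1$.
It imposes $A_{ij}=0$ for $j\in Z_i$.
The remaining entries of $A$ and the strictly lower-triangular entries of
$A_0$ are called \emph{free}.
The restrictions of \cite{SF2025} form the \emph{LU pattern}
\begin{equation}\label{eq:LU}
Z_i=\{j_1,\dots,j_{i-1}\},
\end{equation}
where $j_1,\dots,j_k$ are distinct.
The map $g$ selects these $k$ columns, and the pivots are the entries
$A_{ij_i}$.

Fix an equation $i$.
Let $\alpha\in\R^{i-1}$ and $\gamma$ be the free entries in the $i$-th rows of
$A_0$ and $A$.
Split the first $i-1$ rows of $B$ into the square matrix $\Pi$, with columns
in $Z_i$, and the matrix $D$ of the other columns.
Split the $i$-th row of $B$ in the same way into $\pi^\top$ and $d^\top$.
The identity $B=A_0B+A$ gives
\begin{equation}\label{eq:row}
\pi=\Pi^\top\alpha,\qquad d=D^\top\alpha+\gamma .
\end{equation}
The matrices $\Pi$ and $D$ depend only on the first $i-1$ rows of $\Theta$,
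and equation $i$ is identified when $\Pi$ is nonsingular.
Hats on $\Pi,D,\pi,d$ denote the corresponding parts of $\hat B$.
The LU estimator $\hat\Theta^{\rm LU}$ of \cite{SF2025} solves
\eqref{eq:row}, for every $i$, with $\hat B$ in place of $B$.

\begin{eg}\label{eg}
Let $p=1$ and $A_0=O$.
Let $A_1$ have $1/6$ on the diagonal, $-1/3$ on the first superdiagonal, and
zeros elsewhere.
Obtain a second model by replacing the last equation with
\[
Y_{k,t}=\sum_{j=1}^{k-1}2^{j-k+1}Y_{j,t}+\tfrac12Y_{k,t-1}+v'_{k,t},
\qquad v'_{k,t}=v_{k,t}-\sum_{j=1}^{k-1}2^{j-k+1}v_{j,t}.
\]
Both models obey the LU pattern with $j_i=i$, and all pivots are at least
$1/6$.
The direct effect of $Y_{k-1,t}$ on $Y_{k,t}$ is $0$ in one model and $1$ in
the other.
Yet the reduced forms have the same errors and differ only in the $(k,1)$
entry of $B_1$, by $2^{1-k}/3$.
\end{eg}

The coefficients in Example \ref{eg} were chosen by hand.
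We shall see that dense random coefficients produce the same behavior, in many
directions at once.

\subsection{Random coefficients and the risk}
\begin{assumption}\label{ass}
The numbers $p\ge1$, $0<\sigma\le1/(12p)$ and $K\ge2$ are fixed.
\begin{itemize}
\item[(i)]
The free coefficients are independent normal variables with variance
$\sigma^2/k$.
Their means are zero, except that under the LU pattern the pivots have mean
$\delta\in[0,1/(8p)]$, which may depend on $k$.
\item[(ii)]
$\Omega$ is an unknown element of the set $\cO$ of symmetric matrices with all
eigenvalues in $[1/K,K]$.
\end{itemize}
\end{assumption}

The scaling $1/k$ keeps the operator norms of order one.
When the pivots are the own first lags, condition (i) has the form of the
prior of \cite{Litterman1986} with equal variances.
The letters $c,C$ denote positive constants that depend only on $p,\sigma,K$
and may change from line to line.

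Let $\cG$ be the compact convex set of those $\Theta$ that obey the
restrictions and satisfy $\|A_s-\E A_s\|\le3\sigma$ for $s=0,\dots,p$.
By Jensen's inequality, $\E\|A_s-\E A_s\|$ is at most the expected norm of a
full matrix with independent $N(0,\sigma^2/k)$ entries, which is at most
$2\sigma$.
Gaussian concentration therefore gives
\begin{equation}\label{eq:Gprob}
\Prob(\cG^c)\le(p+1)e^{-k/2}.
\end{equation}
See \cite{Vershynin2018} for these standard facts.
Since $\|\E A_s\|\le\delta$, we have
\begin{equation}\label{eq:G}
\|A_0\|\le\tfrac14,\qquad\sum_{s=1}^p\|A_s\|\le\tfrac38,\qquad
\sum_{s=1}^p\|B_s\|\le\tfrac12\qquad\text{on }\cG .
\end{equation}
Thus the models in $\cG$ are uniformly stable.
Also, on $\cG$ every row of $\Theta$ and of $\Theta-\E\Theta$ has norm at most
$3\sigma\sqrt{p+1}+\delta\le1/2$.

We define the optimal risk by
\[
R(k,T)=\inf_{\hat\Theta}\E\Bigl[1_{\cG}\sup_{\Omega\in\cO}
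\E_{\Theta,\Omega}\|\hat\Theta-\Theta\|_F^2\Bigr].
\]
The inner expectation is over the sample and the outer one is over $\Theta$.
The infimum runs over all estimators, which may use the pattern and the
constants in Assumption \ref{ass}.
We define $R_0(k,T)$ in the same way with the loss $\|\hat A_0-A_0\|_F^2$.

\section{Limits of statistical inference}\label{sec:main}
\subsection{The optimal risk under the LU pattern}
Let $m=\delta\sqrt k/\sigma$.
For independent standard normal variables $\xi_0,\xi_1,\dots$ and $l\ge1$, put
\begin{equation}\label{eq:zeta}
V_l=(m+\xi_1)^2+\xi_2^2+\dots+\xi_l^2,\qquad
\zeta_l=\log\Bigl(1+\frac{\xi_0^2}{V_l}\Bigr),\qquad\beta_l=\E\zeta_l .
\end{equation}
The numbers $\beta_l$ decrease to zero, so the sum
\[
F_m(x)=\sum_{l\ge1}\Bigl(1-\frac x{\beta_l}\Bigr)_+,\qquad x>0,
\]
has finitely many nonzero terms.

The optimal risk is attained by a ridge version of the LU estimator.
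For $h\ge1$ and each $i$, let
\begin{equation}\label{eq:ridge}
\hat\alpha=\argmin_{a\in\R^{i-1}}
\Bigl\{|a|^2+|\hat d-\hat D^\top a-\E\gamma|^2
+h|\hat\pi-\hat\Pi^\top a|^2\Bigr\},\qquad
\hat\gamma=\hat d-\hat D^\top\hat\alpha .
\end{equation}
Project each vector $(\hat\alpha,\hat\gamma)$ onto the unit ball, and call the
resulting estimator $\hat\Theta_h$.

\begin{thm}\label{thm:risk}
Suppose that Assumption \ref{ass} holds with the LU pattern.
Let $k\to\infty$ and $L=\log(T/k)\to\infty$.
Then
\begin{equation}\label{eq:main}
R(k,T)=\sigma^2F_m(L/k)+o(1+k/L),
\end{equation}
and $\hat\Theta_h$ with $h=T/(kL^2)$ attains the right-hand side.
Moreover,
\[
\tfrac45R(k,T)-o(1+k/L)\le R_0(k,T)\le R(k,T).
\]
\end{thm}

The formula counts directions.
In equation $i$, the data leave one direction of the coefficient vector
undetermined for each $l$ with $(i-1)\beta_l>L$.
Each such direction costs its prior variance $\sigma^2/k$.

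\begin{cor}\label{cor}
Suppose that the conditions of Theorem \ref{thm:risk} hold.
\begin{itemize}
\item[(i)] If $\log T=o(k)$, then $R(k,T)$ is given by \eqref{eq:intro}.
\item[(ii)] If $\delta=0$ and $k^{-1}\log T\to x\in(0,\infty)$, then
\[
R(k,T)\to\sigma^2\sum_{l\ge1}\Bigl(1-\frac x{\beta_l}\Bigr)_+,\qquad
\beta_l=\psi\Bigl(\frac{l+1}2\Bigr)-\psi\Bigl(\frac l2\Bigr),
\]
where $\psi$ is the digamma function.
The limit is zero if and only if $x\ge\beta_1=\log4$.
\end{itemize}
\end{cor}

\begin{rem}
Consider the regime $k^2p/T\to\kappa\in(0,1)$ proposed by \cite{SF2025}.
There, $\|\hat B-B\|_F^2$ is bounded in probability by Lemma \ref{lem:LS}.
In contrast, if $\delta^2\log k\to0$, then $R(k,T)\sim\sigma^2k/(2\log k)$,
and $R_0(k,T)$ has the same order.
This is not caused by a pivot that happens to be close to zero.
For $\delta=1/\log k$, with probability tending to one, all pivots equal
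$\delta(1+o(1))$ and all other coefficients are $O(\sqrt{\log k/k})$.
\end{rem}

\subsection{The sample size required for consistency}
Put $\tau_k=k\beta_1$.
Then $\tau_k=k\log4$ if $\delta=0$.
If $\delta\sqrt k\to\infty$, then $\tau_k\sim\sigma^2/\delta^2$ by Lemma
\ref{lem:zeta}.
The next theorem locates the threshold for convergence in probability, and
gives the typical counterpart of Example \ref{eg}.

\begin{thm}\label{thm:threshold}
Suppose that Assumption \ref{ass} holds with the LU pattern.
Let $k\to\infty$ and $\delta^2\log k\to0$, and fix $\ep\in(0,1)$.
\begin{itemize}
\item[(i)] If $\log T\ge(1+\ep)\tau_k$, then for every $u>0$,
\[
\E\Bigl[\sup_{\Omega\in\cO}\Prob_{\Theta,\Omega}
\bigl(\|\hat\Theta^{\rm LU}-\Theta\|_F>u\bigr)\Bigr]\to0 .
\]
\item[(ii)] If $\log T\le(1-\ep)\tau_k$, then for every $u>0$,
\[
\liminf_{k\to\infty}\ \inf_{\hat A_0}\
\E\Bigl[\sup_{\Omega\in\cO}\Prob_{\Theta,\Omega}
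\bigl(\|\hat A_0-A_0\|_F>u\sigma\sqrt{\ep/5}\bigr)\Bigr]\ge1-4u .
\]
\item[(iii)] If $\log T\le(1-\ep)\tau_k$, then with probability tending to one
$\Theta$ has the following property.
For every $\Omega\in\cO$ there is a stable model $(\Theta',\Omega')$ with the
LU pattern, nonzero pivots and $\Omega'$ positive definite, such that
$\Theta'$ differs from $\Theta$ only in the last row, $\|A_0'-A_0\|_F=1$, and
the total variation distance between the two laws of the sample is at most
$Ce^{-\ep\tau_k/8}$.
\end{itemize}
\end{thm}

The model in (iii) need not belong to $\cG\times\cO$, but it satisfies the
stability and identification conditions of \cite{SF2025}.
Suppose that a confidence set for $A_0$ has coverage at least $1-a$ over all
Gaussian models satisfying those conditions.
Below the threshold, it then has Frobenius diameter at least one with
probability at least $1-2a-o(1)$, for typical $\Theta$.

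\subsection{A pattern with polynomial sample size}
Let $p\ge2$, and let $j_1,\dots,j_{2k-2}$ be distinct columns.
The \emph{sliding pattern} is
\begin{equation}\label{eq:slide}
Z_i=\{j_i,j_{i+1},\dots,j_{2i-2}\}.
\end{equation}
Like \eqref{eq:LU}, it excludes exactly $i-1$ lagged variables from equation
$i$.

\begin{thm}\label{thm:slide}
Suppose that Assumption \ref{ass} holds with $p\ge2$ and the sliding pattern.
Then $\Theta$ is almost surely identified.
For $T\ge Ck$,
\[
R(k,T)\le Ck(k/T)^{1/4},
\]
and $\hat\Theta_h$ with $h=(T/k)^{3/4}$ satisfies this bound.
In particular, $R(k,T)\to0$ if $T/k^5\to\infty$.
\end{thm}

\begin{rem}
We do not claim that the exponent $1/4$ is optimal.
The two patterns are different substantive assumptions, and one cannot be
exchanged for the other in a given application.
The comparison shows that two exactly identifying schemes can differ
exponentially in the sample size they require.
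Our lower bounds rely on the freedom in $\Omega$, and say nothing about models
in which $\Omega$ is known to be diagonal.
Nor do they exclude a high-dimensional root-$T$ theory under the additional
assumption that $\|g(A)^{-1}\|$ is bounded.
\end{rem}

\section{Numerical illustration}\label{sec:num}
For $\delta=0$, the digamma recurrence gives $\beta_l+\beta_{l+1}=2/l$.
The limit in Corollary \ref{cor}(ii) is linear in $k^{-1}\log T$ between
consecutive points $\beta_l$.
Table \ref{tab} lists the first four of these points.
The entries are evaluations of the limit formula as $k\to\infty$, not
simulation results.

\begin{table}[h]
\caption{Limiting risk under the LU pattern at $T=e^{k\beta_l}$ $(\delta=0)$}
\label{tab}
\centering
\begin{tabular}{lcccc}
\hline
$l$ & 1 & 2 & 3 & 4\\
\hline\hline
$\beta_l$ & $\log4$ & $2-\log4$ & $\log4-1$ & $5/3-\log4$\\
$T^{1/k}$ & 4 & 1.847 & 1.472 & 1.324\\
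$\lim R(k,T)/\sigma^2$ & 0 & 0.557 & 1.092 & 1.615\\
\hline
\end{tabular}
\end{table}

\section{Proofs}\label{sec:proofs}
We start with a standard bound for the reduced form.
Put $\eta=\|\hat B-B\|$.

\begin{lem}\label{lem:LS}
For $T\ge Ck$, $\Theta\in\cG$ and $\Omega\in\cO$, we have
$\E_{\Theta,\Omega}S\preceq CTI$ and
\[
\Prob_{\Theta,\Omega}(cTI\preceq S\preceq CTI)\ge1-Ce^{-cT},\qquad
\E_{\Theta,\Omega}\min(\eta^2,1)\le Ck/T .
\]
\end{lem}
\begin{proof}
The eigenvalues of $\Sigma$ lie in $[c,C]$.
The stacked vector $(Y_t)_{1\le t\le T}$ equals
$(I-\mathcal B)^{-1}(e_t)_{1\le t\le T}$, where $\mathcal B$ is block Toeplitz
and $\|\mathcal B\|\le\sum_s\|B_s\|\le1/2$.
Its covariance matrix therefore has eigenvalues in $[c,C]$.
Hence $c(T-p)I\preceq\E S\preceq CTI$.
Moreover, for a unit vector $u$, the quantity $u^\top Su$ is the squared norm
of a centered Gaussian vector in $\R^T$ with covariance at most $CI$.
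Bernstein's inequality and a $1/4$-net of size $9^{kp}$ give the probability
bound.

Let $\Xi=\sum_te_tX_{t-1}^\top$, so that $\hat B-B=\Xi S^{-1}$.
For unit vectors $u,w$ and real $\lambda$, successive conditioning gives
$\E\exp(\lambda w^\top\Xi u-\lambda^2\|\Sigma\|u^\top Su/2)\le1$.
Applying Markov's inequality and taking $1/4$-nets for $u$ and $w$, we obtain
\[
\Prob(\|\Xi\|>2x,\ S\preceq CTI)\le9^{k(p+1)}e^{-cx^2/T}.
\]
Thus $\E[\|\Xi\|^2;\,S\preceq CTI]\le CkT$, and the last assertion follows.
\end{proof}

We next reduce the risk, for either pattern, to a spectral quantity.
Let $G_i$ be $\sqrt k/\sigma$ times the square submatrix of $A$ with rows
$1,\dots,i-1$ and columns $Z_i$.
Define
\[
\cT(M,\lambda)=\tr(I+\lambda MM^\top)^{-1},\qquad
\Phi(h)=\frac{\sigma^2}k\sum_{i=2}^k\E\,\cT(G_i,h/k).
\]

\begin{prop}\label{prop:reduce}
Suppose that Assumption \ref{ass} holds and $T\ge Ck$.
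\begin{itemize}
\item[(i)] $R(k,T)\ge\Phi(CT/k)-Ce^{-ck}$ and
$R_0(k,T)\ge\frac45\Phi(CT/k)-Ce^{-ck}$.
\item[(ii)] For $h\ge1$, the risk of $\hat\Theta_h$ is at most
$\bigl\{\Phi(ch)^{1/2}+Ck(h/T)^{1/2}\bigr\}^2$.
\end{itemize}
\end{prop}
\begin{proof}
For equation $i$, put
\[
J=\begin{pmatrix}I\\-D^\top\end{pmatrix},\qquad W=J^\top J=I+DD^\top .
\]
We have $\Pi=(\sigma/\sqrt k)Q_{i-1}G_i$, where $Q_{i-1}$ is the leading block
of $Q$ of order $i-1$.
Let $\cG_i$ be the event that $\|D\|\le1/2$ and that the leading block of
$A_0$ of order $i-1$ has norm at most $1/4$.
This event contains $\cG$ and depends only on the first $i-1$ rows of
$\Theta$.
On $\cG_i$ we have $I\preceq W\preceq\frac54I$, and the singular values of
$W^{-1/2}Q_{i-1}$ lie in $[1/2,2]$.
Since $\tr[W(W+h\Pi\Pi^\top)^{-1}]=\cT(W^{-1/2}\Pi,h)$, it follows that, for
every $h>0$,
\begin{equation}\label{eq:sandwich}
\cT\Bigl(G_i,\frac{4\sigma^2h}k\Bigr)
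\le\tr\bigl[W(W+h\Pi\Pi^\top)^{-1}\bigr]
\le\cT\Bigl(G_i,\frac{\sigma^2h}{4k}\Bigr)\qquad\text{on }\cG_i .
\end{equation}

(i) Let $\Prob^*$ be the joint law of $\Theta$ and the sample when
$\Omega=(I-A_0)(I-A_0)^\top$, so that $\Sigma=I$.
This $\Omega$ belongs to $\cO$ when $\Theta\in\cG$.
Projecting an estimator onto $\cG$ does not increase its loss on $\cG$.
After this projection, $\cG^c$ contributes at most $Ce^{-ck}$ to the expected
loss, by \eqref{eq:Gprob} and the Cauchy--Schwarz inequality.
The same holds for estimators of $A_0$, projected onto
$\{\|A_0\|\le3\sigma\}$.
It therefore suffices to bound the Bayes risks under $\Prob^*$.

Let $\mathcal F_i$ be generated by the sample, by all rows of $\Theta$ other
than the $i$-th, and by $d$.
Given those rows and $d$, the density of $\alpha$ is proportional to
\[
\exp\Bigl\{-\frac k{2\sigma^2}
\bigl(|\alpha|^2+|d-D^\top\alpha-\E\gamma|^2\bigr)\Bigr\}.
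\]
Now vary $\alpha$ while those rows and $d$ stay fixed.
The rows of $B$ above the $i$-th do not change.
The $i$-th row changes only in the columns $Z_i$, where it equals
$\alpha^\top\Pi$.
The later rows follow from $B=A_0B+A$.
Consequently,
\[
BX_{t-1}=B^0X_{t-1}+q\,\alpha^\top\Pi\,(X_{t-1})_{Z_i},
\]
where $q$ is the $i$-th column of $Q$, and neither $q$ nor $B^0$ depends on
$\alpha$.
The likelihood is proportional to $\exp(-\frac12\sum_t|Y_t-BX_{t-1}|^2)$.
Hence the law of $\alpha$ given $\mathcal F_i$ is exactly Gaussian, with
precision matrix
\begin{equation}\label{eq:post}
\Lambda=\frac k{\sigma^2}W+|q|^2\,\Pi S_{Z_iZ_i}\Pi^\top .
\end{equation}
Because $\gamma=d-D^\top\alpha$, the conditional covariance of
$(\alpha,\gamma)$ is $J\Lambda^{-1}J^\top$.
Every estimator thus has expected squared error at least
$\E^*\tr(W\Lambda^{-1})$ for $(\alpha,\gamma)$, and at least
$\E^*\tr\Lambda^{-1}$ for $\alpha$.

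On $\cG\cap\{S\preceq CTI\}$ we have $|q|\le4/3$, and \eqref{eq:sandwich}
gives
\[
\tfrac54\tr\Lambda^{-1}\ge\tr(W\Lambda^{-1})
\ge\frac{\sigma^2}k\,\cT(G_i,CT/k^2).
\]
The complement of this event has probability at most $Ce^{-ck}$, and
$\cT(G_i,\cdot)\le k$.
Taking expectations and summing over $i$ proves (i).

(ii) Let $(\bar\alpha,\bar\gamma)$ be defined by \eqref{eq:ridge} with $B$ in
place of $\hat B$, and let $\bar\Theta$ collect these rows.
The vector $\phi=(\alpha,\gamma-\E\gamma)$ has law $N(0,\sigma^2I/k)$ and is
independent of the first $i-1$ rows of $\Theta$.
By \eqref{eq:row}, the criterion at $a=\alpha+x$ equals
$|\phi+Jx|^2+h|\Pi^\top x|^2$.
Therefore
\[
(\bar\alpha,\bar\gamma)-(\alpha,\gamma)=-H\phi,\qquad
H=J(W+h\Pi\Pi^\top)^{-1}J^\top .
\]
Since $O\preceq H\preceq I$, the mean of $|H\phi|^2$ given the first $i-1$
rows is at most $(\sigma^2/k)\tr H$.
Using $\cG\subset\cG_i$ and \eqref{eq:sandwich}, we get
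\begin{equation}\label{eq:bias}
\E\bigl[1_\cG\|\bar\Theta-\Theta\|_F^2\bigr]\le\Phi(\sigma^2h/4).
\end{equation}

It remains to control the effect of replacing $B$ by $\hat B$, for
$\Theta\in\cG$.
The vector $\bar\alpha$ minimizes $|y-Ma|^2$, where
\[
M=\begin{pmatrix}I\\D^\top\\\sqrt h\,\Pi^\top\end{pmatrix},\qquad
y=\begin{pmatrix}0\\d-\E\gamma\\\sqrt h\,\pi\end{pmatrix}.
\]
The residual $\rho=y-M\bar\alpha$ satisfies $M^\top\rho=0$ and
$|\bar\alpha|\le|\rho|\le|\phi|\le1$.
The sample versions satisfy $\smin(\hat M)\ge1$,
$\|\hat M-M\|\le\sqrt h\,\eta$ and $|\hat y-y|\le\sqrt h\,\eta$.
From
\[
\hat\alpha-\bar\alpha=(\hat M^\top\hat M)^{-1}
\Bigl[\hat M^\top\{\hat y-y-(\hat M-M)\bar\alpha\}+(\hat M-M)^\top\rho\Bigr]
\]
we obtain $|\hat\alpha-\bar\alpha|\le3\sqrt h\,\eta$.
If $\eta\le1$, then also
$|\hat\gamma-\bar\gamma|\le2\eta+\frac32|\hat\alpha-\bar\alpha|
\le7\sqrt h\,\eta$.
Projection onto the unit ball does not increase the distance to the true row,
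and it bounds that distance by $2$.
Thus, for every value of $\eta$,
\[
\|\hat\Theta_h-\Theta\|_F\le\|\bar\Theta-\Theta\|_F+10\sqrt{kh}\min(\eta,1).
\]
The matrix $\bar\Theta$ depends on neither $\Omega$ nor the sample.
Lemma \ref{lem:LS}, \eqref{eq:bias} and Minkowski's inequality now prove (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:risk}]
Take $h=T/(kL^2)$.
Both $\log(ch)$ and $\log(CT/k)$ equal $L(1+o(1))$.
By Proposition \ref{prop:count} and \eqref{eq:Flip}, both $\Phi(ch)$ and
$\Phi(CT/k)$ equal $\sigma^2F_m(L/k)+o(1+k/L)$, and $F_m(L/k)\le Ck/L$.
Also, $k^2h/T=k/L^2=o(k/L)$.
The theorem follows from Proposition \ref{prop:reduce} and the trivial bound
$R_0\le R$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
(i) Put $x=L/k\to0$ and fix $\ep\in(0,1/2)$.
By Lemma \ref{lem:zeta}, $1/\beta_l$ lies between $(1-\ep)(l+m^2)$ and
$(1+\ep)(l+m^2)$ for all $l\ge l_0(\ep)$, uniformly in $m$.
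Comparison with an integral gives, for $y>0$,
\[
\sum_{l\ge1}\{1-y(l+m^2)\}_+=\frac{(1-ym^2)_+^2}{2y}+O(1).
\]
Taking $y=(1\pm\ep)x$ and then letting $\ep\to0$, we find
$2xF_m(x)=(1-xm^2)_+^2+o(1)$.
It remains to note that $xm^2=\delta^2L/\sigma^2$.

(ii) For $m=0$ we have $\beta_l=\E\log\chi^2_{l+1}-\E\log\chi^2_l$ and
$\E\log\chi_l^2=\log2+\psi(l/2)$.
The function $F_0$ is continuous on $(0,\infty)$, and
$\psi(1)-\psi(1/2)=\log4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:threshold}]
Lemma \ref{lem:zeta} gives $\tau_k\ge ck/(1+m^2)$, so
$\tau_k/\log k\to\infty$.
Let $U=(\sqrt k/\sigma)g(A)$.
Its leading block of order $n$ is $U_n=G_{n+1}$.

(i) Apply Lemma \ref{lem:stair}(i) to all columns of $U$.
Each diagonal entry of $(U^\top U)^{-1}$ is distributed as $V_1^{-1}$ times
the exponential of a sum of at most $k$ independent copies of $\zeta_1$.
We have $\Prob(V_1<k^{-3})\le k^{-3/2}$.
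Together with \eqref{eq:dev} and a union bound, this shows that
$\|U^{-1}\|_F^2\le k^4e^{(1+\ep/2)\tau_k}$ with probability tending to one.
Since $U_n^{-1}$ is a block of $U^{-1}$, on this event and $\cG$ every
equation satisfies
\[
\|\Pi^{-1}\|\le b_k:=Ck^{5/2}e^{(1+\ep/2)\tau_k/2}.
\]
The LU estimator satisfies
$\hat\Pi^\top(\hat\alpha-\alpha)=\hat\pi-\pi-(\hat\Pi-\Pi)^\top\alpha$ and
$\hat\gamma=\hat d-\hat D^\top\hat\alpha$.
If $b_k\eta\le1/2$, it follows that
$\|\hat\Theta^{\rm LU}-\Theta\|_F\le C\sqrt k\,b_k\eta$.
Now $k^2b_k^2/T\le Ck^7e^{-\ep\tau_k/2}\to0$, and Lemma \ref{lem:LS} with
Markov's inequality proves (i).

For (ii) and (iii), a longer sample can only help, so we may assume that
$T=\lfloor e^{(1-\ep)\tau_k}\rfloor$.
Let $(1-\ep/2)k\le n<k$ and $i=n+1$.
We use \eqref{eq:PU} with $l=1$.
On $\cG$ it gives $\smin(\Pi)^2\le(C/k)\smin(U_n)^2\le CP_{11}$, where
$-\log P_{11}$ is distributed as a sum of $n-1$ independent copies of
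$\zeta_1$.
By \eqref{eq:dev}, $P_{11}\le e^{-(1-3\ep/4)\tau_k}$ with probability
$1-o(1)$, uniformly in $n$.
Hence, with probability $1-o(1)$,
\begin{equation}\label{eq:weak}
T|\Pi^\top x|^2\le Ce^{-\ep\tau_k/4},
\end{equation}
where $x$ is a unit vector, chosen as a function of $\Pi$, with
$|\Pi^\top x|=\smin(\Pi)$.

(ii) We work under $\Prob^*$.
By \eqref{eq:post}, \eqref{eq:weak} and Lemma \ref{lem:LS}, we have
$x^\top\Lambda x\le2k/\sigma^2$ with probability $1-o(1)$.
In that case, $x^\top\alpha$ is Gaussian given $\mathcal F_i$, with variance
$x^\top\Lambda^{-1}x\ge\sigma^2/(2k)$.
Every estimator therefore satisfies
\[
\Prob^*\bigl(|\hat\alpha-\alpha|\le u\sigma/\sqrt k\bigr)\le2u+o(1),
\]
uniformly over the rows under consideration.
There are at least $\ep k/2-1$ such rows.
If $\|\hat A_0-A_0\|_F^2\le\ep u^2\sigma^2/5$, then at most $\ep k/5$ rows
have an error larger than $u\sigma/\sqrt k$.
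For large $k$, at least half of our rows then have an error of at most
$u\sigma/\sqrt k$.
By Markov's inequality, this has probability at most $4u+o(1)$.
Together with \eqref{eq:Gprob}, this proves (ii).

(iii) Take $i=k$, and suppose that $\Theta\in\cG$ satisfies \eqref{eq:weak}.
Put
\[
\alpha'=\alpha+x,\qquad\gamma'=\gamma-D^\top x,\qquad
\Omega'=(I-A_0')\Sigma(I-A_0')^\top .
\]
The new pivot is almost surely nonzero, because $\gamma$ is independent of
$(D,x)$.
Both reduced forms have error covariance $\Sigma$.
By \eqref{eq:row}, $B'-B$ vanishes except in row $k$ and columns $Z_k$, where
it equals $x^\top\Pi$.
Thus $\sum_s\|B_s'\|\le1/2+o(1)$, and the new model is stable.
The Kullback--Leibler divergence between the two laws of the sample is
\[
\tfrac12\sum_{t=1}^T\E_{\Theta,\Omega}\bigl|\Sigma^{-1/2}(B'-B)X_{t-1}\bigr|^2
\le CT|\Pi^\top x|^2\le Ce^{-\ep\tau_k/4}.
\]
Pinsker's inequality completes the proof.
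\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:slide}]
Fix $i$ and put $n=i-1$.
For $1\le b\le n$, the entry of row $i-b$ of $A$ in a column $j_r\in Z_i$ is
free exactly when $r>2(i-b)-2$.
After reversing the orders of its rows and columns, $G_i^\top$ therefore
becomes a matrix $G$ whose $b$-th column is standard normal in the first
$\min(2b,n)$ coordinates and zero in the others.
Clearly, $\cT(G_i,\lambda)=\cT(G,\lambda)$.

Delete the first $l$ columns of $G$, where $0\le l<n$, and let $\Gamma_l$ be
the inverse Gram matrix of the remaining columns.
Lemma \ref{lem:stair} applies with $m=0$, and the numbers $\nu$ in that lemma
are
\[
l+1+\min(b,n-b),\qquad l<b\le n.
\]
They lie in $[l+1,n]$, and each value occurs at most twice.
The case $l=0$ shows that $G$, and hence $\Pi$, is almost surely nonsingular.
This proves identification.

For $\nu\ge3$ we have $\E(1+1/\chi^2_\nu)=(\nu-1)/(\nu-2)$.
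Lemma \ref{lem:stair}(iii) gives
\begin{equation}\label{eq:slidemom}
\E\tr\Gamma_l\le\prod_{\nu=l+1}^n\Bigl(\frac{\nu-1}{\nu-2}\Bigr)^2
\le\frac{k^2}{(l-1)^2}\quad(l\ge2),\qquad
\E(\tr\Gamma_0)^{1/3}\le Ck^{2/3}.
\end{equation}
For the second bound, we applied Jensen's inequality to the factors with
$\nu\ge3$.
There are at most four other factors, and they are finite because
$\E(\chi_1^2)^{-1/3}<\infty$.

Put $y=(k^2/\lambda)^{1/3}$.
We claim that $\E\cT(G,\lambda)\le Cy$.
If $y\ge1$, take $l=\lceil y\rceil+1$.
The claim is trivial when $l\ge n$.
Otherwise, \eqref{eq:delete} and \eqref{eq:slidemom} give
$\E\cT(G,\lambda)\le l+y^3/(l-1)^2\le4y$.
If $y<1$, the two smallest singular values of $G$ contribute at most
$2(\tr\Gamma_0/\lambda)^{1/3}$ to $\cT(G,\lambda)$.
By interlacing, the others, if any, contribute at most $\tr\Gamma_2/\lambda$.
By \eqref{eq:slidemom}, the expectation is at most $Cy+y^3\le Cy$.

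The claim yields $\Phi(h)\le Ckh^{-1/3}$.
By Proposition \ref{prop:reduce}(ii), the risk of $\hat\Theta_h$ is at most
$C(kh^{-1/3}+k^2h/T)$, and we choose $h=(T/k)^{3/4}$.
\end{proof}

\begin{rem}\label{rem:stationary}
Theorems \ref{thm:risk} and \ref{thm:slide} also hold if we observe
$Y_{1-p},\dots,Y_T$ from the stationary solution.
The upper bounds use the sample only through Lemma \ref{lem:LS}, whose proof
applies with $\mathcal B$ acting on two-sided sequences.

For the lower bounds, let $\Theta\in\cG$, and drive the stationary process and
the process started at zero by the same innovations.
By \eqref{eq:G}, their difference at time $t\ge1$ is the image of the
stationary $X_0$ under a linear map of norm at most $2^{-t/p}$.
This difference is independent of the process started at zero.
The two covariance matrices of $X_T$ thus differ by at most $C4^{-T/p}$ in
norm, and both are at least $cI$.
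Hence the last $T+p$ values of a sample of length $2T$ started at zero are
within total variation distance $Ce^{-ck}$ of a stationary sample.
Estimators projected onto $\cG$ have loss at most $k$, so the stationary risks
are at least $R(k,2T)-o(1)$ and $R_0(k,2T)-o(1)$.
By \eqref{eq:Flip}, doubling $T$ does not change \eqref{eq:main}.
\end{rem}

\appendix
\section{Appendix: Small singular values of Gaussian staircase matrices}
\subsection{Product formulas}
We first collect properties of the variables in \eqref{eq:zeta}.

\begin{lem}\label{lem:zeta}
Let $\mu=l+m^2$.
The sequence $\beta_l$ is decreasing, and uniformly in $l\ge1$ and $m\ge0$,
\[
c/\mu\le\beta_l\le C/\mu,\qquad\E\zeta_l^4\le C\beta_l^4,\qquad
\E V_l^{-1/4}\le C\beta_l^{1/4}.
\]
Moreover, $\mu\beta_l\to1$ as $\mu\to\infty$.
If $\Upsilon$ is a sum of $n'\le n$ independent copies of $\zeta_l$, then
\begin{equation}\label{eq:dev}
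\Prob\bigl(|\Upsilon-n'\beta_l|\ge un\beta_l\bigr)\le\frac C{u^4n^2},
\qquad u>0.
\end{equation}
\end{lem}
\begin{proof}
Monotonicity is clear.
Since $\E V_l=\mu\ge1$, convexity in $V_l$ and concavity of the logarithm give
\[
\beta_l\ge\E\log(1+\xi_0^2/\mu)\ge\mu^{-1}\E\log(1+\xi_0^2).
\]
From $\E e^{-V_l/2}=2^{-l/2}e^{-m^2/4}\le e^{-\mu/4}$ we get
$\Prob(V_l\le\mu/4)\le e^{-\mu/8}$.
Because $V_l\ge(m+\xi_1)^2$ and $m+\xi_1$ has a bounded density,
$\E\zeta_l^8$ and $\E V_l^{-1/3}$ are bounded uniformly.
On $\{V_l>\mu/4\}$ we have $\zeta_l\le4\xi_0^2/\mu$.
H\"older's inequality on the complement then gives $\E\zeta_l^4\le C\mu^{-4}$
and $\E V_l^{-1/4}\le C\mu^{-1/4}$.
These imply the displayed bounds.

As $\Var V_l\le4\mu$, we have $\mu\zeta_l\to\xi_0^2$ in probability when
$\mu\to\infty$.
The fourth moment bound gives convergence of the means.
Finally, $\E(\Upsilon-n'\beta_l)^4\le Cn^2\beta_l^4$, which proves
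\eqref{eq:dev}.
\end{proof}

Let $\ell(x)=\#\{l:\beta_l>x\}$.
Lemma \ref{lem:zeta} gives $\ell(x)\le C/x$.
For $x/2\le x'\le2x$, only terms with $\beta_l>x/2$ contribute to $F_m(x)$ or
$F_m(x')$, and each of them changes by at most $2|x'-x|/x$.
Therefore,
\begin{equation}\label{eq:Flip}
F_m(x)\le\frac Cx,\qquad
|F_m(x')-F_m(x)|\le\frac Cx\Bigl|\frac{x'}x-1\Bigr|\qquad(x/2\le x'\le2x).
\end{equation}

For a square triangular matrix, part (i) of the next lemma is the product
formula used by \cite{VT1998}.
The same use of rotational invariance underlies the known digamma formulas for
Lyapunov exponents of products of Gaussian and truncated Haar matrices; see
\cite{Forrester2015}.
We write $\iota_j$ for the $j$-th coordinate vector.

\begin{lem}\label{lem:stair}
Let $w_1\le\dots\le w_N\le n$ be integers with $\nu_a=w_a-a+1\ge1$.
Assume that $m=0$ or that the $w_a$ are strictly increasing.
Let $g_1,\dots,g_N\in\R^n$ be independent, where $g_a-m\iota_{w_a}$ is
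standard normal in the first $w_a$ coordinates and zero in the others.
Then $M=(g_1,\dots,g_N)$ has full column rank almost surely.
Put $\Gamma=(M^\top M)^{-1}$, and let $P$ be the orthogonal projection onto
the orthogonal complement of the range of $M$.
The following hold, with independent copies on the right-hand sides of (i) and
(ii).
\begin{itemize}
\item[(i)]
$\Gamma_{aa}\overset d=V_{\nu_a}^{-1}\exp\bigl(\sum_{b>a}\zeta_{\nu_b}\bigr)$.
\item[(ii)] If all $\nu_a\ge2$ and $j<w_1$, then
$P_{jj}\overset d=\exp\bigl(-\sum_{a=1}^N\zeta_{\nu_a-1}\bigr)$.
\item[(iii)] For $0<\theta\le1$,
$\E(1+\tr\Gamma)^\theta\le\prod_{a=1}^N\E(1+1/V_{\nu_a})^\theta$.
\end{itemize}
\end{lem}
\begin{proof}
We add the columns one at a time.
Let $M_b$ consist of the first $b$ columns, and let $\Gamma^{(b)}$ be its
inverse Gram matrix.
Condition on $M_{b-1}$, which has full rank by induction.
Let $\mathcal H_b$ be the orthogonal complement of its range within the span
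of the first $w_b$ coordinates.
This space has dimension $\nu_b$ and contains the mean of $g_b$.
Write $g_b=M_{b-1}z+f$ with $f\in\mathcal H_b$.
Then $z\sim N(0,\Gamma^{(b-1)})$, the vectors $z$ and $f$ are independent, and
$V=|f|^2$ has the law of $V_{\nu_b}$.
In particular, $V>0$ almost surely.
Block inversion gives
\[
\Gamma^{(b)}=\begin{pmatrix}
\Gamma^{(b-1)}+zz^\top/V&-z/V\\-z^\top/V&1/V\end{pmatrix}.
\]
The new diagonal entry is $1/V$.
Each earlier one is multiplied by a factor whose conditional law is that of
$\exp(\zeta_{\nu_b})$.
This proves (i).

The same identity shows that the mean of $1+\tr\Gamma^{(b)}$ given $M_{b-1}$
and $V$ is $(1+\tr\Gamma^{(b-1)})(1+1/V)$.
Conditional Jensen's inequality and induction prove (iii).

For (ii), let $\rho_b$ be the residual of $\iota_j$ after projection onto the
range of $M_b$.
Then $\rho_{b-1}$ lies in $\mathcal H_b$ and is orthogonal to the mean of
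$g_b$.
The component $\xi$ of $f$ along $\rho_{b-1}$ is therefore standard normal.
The variable $V'=|f|^2-\xi^2$ is independent of $\xi$ and has the law of
$V_{\nu_b-1}$.
Since $|\rho_b|^2=|\rho_{b-1}|^2\,V'/(V'+\xi^2)$ and $P_{jj}=|\rho_N|^2$,
assertion (ii) follows.
\end{proof}

We also use the following deterministic bound.
Let $M$ be obtained by deleting $l$ columns of a nonsingular square matrix
$G$, and put $\Gamma=(M^\top M)^{-1}$.
Since $GG^\top\succeq MM^\top$,
\begin{equation}\label{eq:delete}
\cT(G,\lambda)\le l+\tr(I+\lambda M^\top M)^{-1}
\le l+\sum_a\min(1,\Gamma_{aa}/\lambda).
\end{equation}

\subsection{Counting the small singular values}
\begin{prop}\label{prop:count}
Suppose that Assumption \ref{ass} holds with the LU pattern.
For any sequences $k\to\infty$ and $L\to\infty$,
\[
\Phi(e^L)=\sigma^2F_m(L/k)+o(1+k/L).
\]
\end{prop}
\begin{proof}
Fix $\ep\in(0,1/2)$ and put $\lambda=e^L/k$.
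Recall that $G_{n+1}=U_n$ is the leading block of
$U=(\sqrt k/\sigma)g(A)$.
For $0\le l<n$, the last $n-l$ columns of $U_n$ satisfy the conditions of
Lemma \ref{lem:stair} with $w_a=l+a$ and $\nu_a=l+1$.
Let $\Gamma$ and $P$ be the corresponding matrices.

\emph{Upper bound.}
Take $l=\ell((1-\ep)L/n)$, so that $n\beta_{l+1}\le(1-\ep)L$.
Suppose that $l<n$.
By \eqref{eq:dev}, the sum in Lemma \ref{lem:stair}(i) exceeds $(1-\ep/2)L$
with probability at most $C\ep^{-4}n^{-2}$.
Using $\min(1,y)\le y^{1/4}$ and Lemma \ref{lem:zeta} on the complementary
event, we get
\[
\E\min(1,\Gamma_{aa}/\lambda)
\le\frac C{\ep^4n^2}+C\bigl(ke^{-\ep L/2}\beta_{l+1}\bigr)^{1/4}.
\]
As $\beta_{l+1}\le L/n$ and $n\le k$, inequality \eqref{eq:delete} yields
\begin{equation}\label{eq:upper}
\E\cT(U_n,\lambda)\le\ell\Bigl(\frac{(1-\ep)L}n\Bigr)+\frac C{\ep^4n}
+CkL^{1/4}e^{-\ep L/8}.
\end{equation}
If $l\ge n$, this bound holds because $\cT(U_n,\lambda)\le n$.

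\emph{Lower bound.}
For any $1\le l<n$, the projection $P$ has rank $l$ and annihilates the last
$n-l$ columns of $U_n$.
The first $l$ columns are supported on the first $l$ coordinates.
Since $\|U\|^2\le Ck$ on $\cG$,
\begin{equation}\label{eq:PU}
\|PU_n\|_F^2\le\|U_l\|^2\sum_{j\le l}P_{jj}\le Ck\sum_{j\le l}P_{jj}
\qquad\text{on }\cG .
\end{equation}
By Lemma \ref{lem:stair}(ii), each $-\log P_{jj}$ with $j\le l$ is distributed
as a sum of $n-l$ independent copies of $\zeta_l$.

Now take $l=\ell((1+\ep)L/n)$, and suppose that $l\ge1$.
Then $n\beta_l>(1+\ep)L$ and $l\le Cn/L$.
In particular, $n\ge cL$.
For large $L$ we have $l<n$ and
\[
(n-l)\beta_l-(1+\ep/2)L
\ge n\beta_l\Bigl(1-\frac CL-\frac{1+\ep/2}{1+\ep}\Bigr)
\ge\frac{\ep n\beta_l}5 .
\]
By \eqref{eq:dev} and a union bound, $P_{jj}\le e^{-(1+\ep/2)L}$ for all
$j\le l$, except with probability at most $C\ep^{-4}/n\le C\ep^{-4}/L$.
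On this event and $\cG$, the inequality
$(I+\lambda U_nU_n^\top)^{-1}\succeq I-\lambda U_nU_n^\top$ and
\eqref{eq:PU} give
\[
\cT(U_n,\lambda)\ge\tr\bigl[P(I+\lambda U_nU_n^\top)^{-1}\bigr]
\ge l-\lambda\|PU_n\|_F^2\ge l\bigl(1-Ce^{-\ep L/2}\bigr).
\]
Hence, uniformly in $n<k$,
\begin{equation}\label{eq:lower}
\E\cT(U_n,\lambda)\ge(1-o(1))\,\ell\Bigl(\frac{(1+\ep)L}n\Bigr).
\end{equation}
This also holds when $l=0$.

\emph{Summation.}
For $L'=(1\pm\ep)L$,
\[
\frac1k\sum_{n=1}^{k-1}\ell(L'/n)
=\sum_{l\ge1}\frac1k\,\#\{n<k:n>L'/\beta_l\}=F_m(L'/k)+O(1/L),
\]
because at most $\ell(L'/k)\le Ck/L$ terms are nonzero and each has a rounding
error of at most $1/k$.
By \eqref{eq:Flip}, $|F_m(L'/k)-F_m(L/k)|\le C\ep k/L$.
The average over $n$ of the last two terms in \eqref{eq:upper} is
$o(1+k/L)$.
Combining \eqref{eq:upper} and \eqref{eq:lower}, we obtain
\[
\bigl|\Phi(e^L)-\sigma^2F_m(L/k)\bigr|\le C\ep k/L+o(1+k/L).
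\]
Since $\ep$ is arbitrary, the proof is complete.
\end{proof}

\end{document}
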